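# Sharp Asymptotics of Parametric Statistical Inference in the Whole Zone of Moderate Deviation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilks' chi-square approximation is shown to have vanishing relative error in the whole zone of moderate deviation probabilities, that is, for all significance levels $\exp\{-o(n)\}$. The result holds for general regular families with nuisance parameters and requires no exponential moments. If the parameter has dimension $d$ and the hypothesis imposes $r$ constraints, then moments of order $m>d+(3-r)_+/2$ of the score and of the log-likelihood increments suffice. This exponent cannot be lowered. For smaller $m>\max(d,2)$, the exact power of $n$ at which the approximation can fail is found. Bayesian credible bounds for a scalar parameter are shown to have the same relative accuracy.

*2020 Mathematics Subject Classification:* 62F05, 60F10, 62F15, 62E20.

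*Keywords:* moderate deviation probabilities, Wilks' theorem, relative error, posterior measure, Hellinger distance, local limit theorem.

## 1. Introduction

Significance levels of order $10^{-7}$ are routine in multiple testing and in experimental physics. At such levels an approximation is useful only if its relative error is small, whereas the classical limit theorems control the absolute error. Ermakov [10] asks when the normal approximations of parametric statistics survive in the moderate deviation zone, where the level is $\alpha_n=\exp\{-o(n)\}$. He answers this question for logarithmic asymptotics, assuming moments of the likelihood ratio of an order that grows with $n$. Such asymptotics determines an error probability up to a factor $\alpha_n^{o(1)}$. Here we determine it up to a factor $1+o(1)$.

The theory of sums suggests that this is too much to ask. The normal approximation to the probability that a normalized sum exceeds $a$ is in general relatively accurate only for $a=o(n^{1/6})$. With finitely many moments, the range shrinks to $a=O(\sqrt{\log n})$ [16]. The range $n^{1/6}$ also appears for quadratic forms [11] and self-normalized statistics [19]. Sharp lower bounds for the error probabilities of estimators were obtained in [9].

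The likelihood ratio statistic is known to behave better in special models. The closest earlier result is due to Woodroofe [23], who found the exact asymptotics of its tail in exponential families. Extensions, including curved exponential families, are given in [3, 7, 14]. Results beyond these models rest on Cramér-type conditions and additional smoothness [5, 13, 18]. Other work gives absolute errors [2], logarithmic asymptotics [10, 15], or finite-sample bounds that do not determine the tail up to a factor $1+o(1)$ [8, 21]. The classical results on the frequentist accuracy of posterior probabilities [4, 22] also concern absolute errors.

We prove the following results:

- Wilks' theorem, and the normal approximation of the signed root, with vanishing relative error for all $a=o(n^{1/2})$ under finitely many moments;
- the exact critical number of moments, and the exact power size of the zone below it;
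- the same relative accuracy of Bayesian credible bounds, for every bounded, continuous and positive prior density.

The log-likelihood needs only one derivative, in the generalized sense. We know of no earlier sharp asymptotics in the whole zone under conditions of this kind.

The proof replaces the null measure by a mixture of alternatives. This idea comes from [23] and [14], and Siegmund and Yakir [20] combine it with a local limit theorem. Two further devices remove the exponential structure. The mixing density is random and is normalized by means of the Sobolev inequality. Splitting the sample in two then shows that ordinary local asymptotic normality survives conditioning on the value of the likelihood ratio. As a result, the remainders in the expansion of the log-likelihood only have to be small in probability.

Section 2 contains the assumptions and Section 3 the results. Sections 4–6 contain the proofs.

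The letters $c$ and $C$ stand for positive constants that may change from line to line. We write $1(A)$ for the indicator of $A$, $\Phi$ for the standard normal distribution function, and $t_+=\max(t,0)$.

## 2. Problem Statement. Main Assumptions

The observations $X_1,\dots,X_n$ are independent and have a positive density $f(x,\theta)$ with respect to a $\sigma$-finite measure $\nu$. The set $\Theta\subset\mathbb R^d$ is open, bounded and convex. We write $\theta=(\psi,\lambda)$, where $\psi\in\mathbb R^r$, $r\ge1$, is the parameter of interest and $\lambda\in\mathbb R^k$, $k=d-r\ge0$, is a nuisance parameter. The true value $\theta_0=(\psi_0,\lambda_0)$ lies in a compact set $\mathcal K\subset\Theta$.

For every $x$, the function $\log f(x,\cdot)$ is assumed to be continuous and to have a generalized (Sobolev) gradient $\varphi(x,\theta)$, which is jointly measurable. Put $f_\theta=f(\cdot,\theta)$, $\varphi_\theta=\varphi(\cdot,\theta)$ and
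$$\xi(t,t')=\log\frac{f(X_1,t)}{f(X_1,t')},\qquad K(\theta,t)=\mathbb E_\theta\,\xi(\theta,t).$$
Let $m>2$.

**A1.** The map $\theta\mapsto f_\theta^{1/2}\in L_2(\nu)$ is continuously differentiable, with derivative $\frac12\varphi_\theta f_\theta^{1/2}$. The matrix $I(\theta)=\mathbb E_\theta\varphi_\theta\varphi_\theta^T$ is nonsingular. For every $\delta>0$, the distance $\|f_t^{1/2}-f_\theta^{1/2}\|_2$ is bounded away from zero when $\theta$ ranges over a compact subset of $\Theta$, $t\in\Theta$ and $|t-\theta|\ge\delta$.

**A2.** We have
$$\sup_{\theta\in\Theta}\mathbb E_\theta|\varphi_\theta|^m<\infty. \tag{1}$$

**A3.** Every point of $\mathcal K$ has a neighborhood $U$ such that
$$\mathbb E_\theta|\xi(t,t')|^m\le C|t-t'|^m,\qquad \theta,t,t'\in U. \tag{2}$$

**A4.** If $k\ge1$, then $K(\theta,t)$ is twice differentiable in the nuisance component of $t$, and these second derivatives are continuous on $U\times U$.

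Condition A1 is the usual regularity and identifiability assumption. Condition A2 with $m>d$ is condition D of [10]. It is the condition used in [12] to prove the ordinary asymptotic normality of the multidimensional maximum likelihood estimator. Condition A3 requires the same moment under neighboring measures.

Here are two examples.

- In logistic regression with a random covariate vector $Z$, the first two derivatives of $\log f$ are bounded by $|Z|$ and $|Z|^2$. Conditions A1–A4 hold if $\mathbb E|Z|^m<\infty$ and $\mathbb EZZ^T$ is nonsingular. The score need not have any exponential moment.
- The shift family $c_\alpha\exp\{-|x-\theta|^\alpha\}$, $1/2<\alpha\le1$, considered in [10], satisfies the conditions for every $m>2$ with $m(1-\alpha)<1$.

Put $L_n(\theta)=\sum_i\log f(X_i,\theta)$. The likelihood ratio statistic is
$$W_n=2\Big(\sup_{\Theta}L_n-\sup_{\psi=\psi_0}L_n\Big). \tag{3}$$
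For $r=1$, its signed root is $R_n=\pm W_n^{1/2}$. The plus sign is taken when $\sup_{\psi>\psi_0}L_n\ge\sup_{\psi<\psi_0}L_n$.

## 3. Main Results

### 3.1. Likelihood ratio statistic

**Theorem 3.1.** *Let A1–A4 hold with $m>\max(d,2)$. Let $\gamma\in(0,1]$ satisfy*
$$\gamma\,(2d+1-r-m)<m-2. \tag{4}$$
*Then, for any sequence $a_n=o(n^{\gamma/2})$,*
$$\lim_{n\to\infty}\ \sup_{\theta_0\in\mathcal K}\ \sup_{0\le a\le a_n}\left|\frac{P_{\theta_0}(W_n>a^2)}{P(\chi_r^2>a^2)}-1\right|=0. \tag{5}$$
*If $r=1$, then, with the same uniformity,*
$$P_{\theta_0}(\pm R_n>a)=(1-\Phi(a))(1+o(1)). \tag{6}$$
*In particular, (5) and (6) hold for every $a_n=o(n^{1/2})$ if*
$$m>m_*:=d+\tfrac12(3-r)_+. \tag{7}$$

Thus, under (7), the profile likelihood confidence set of nominal level $1-\alpha_n$ misses $\psi_0$ with probability $\alpha_n(1+o(1))$ whenever $|\log\alpha_n|=o(n)$.

The Wald and Rao statistics do not have this property, although [10] shows that versions of them are equivalent to $W_n$ on the logarithmic scale. For the mean of the exponential distribution, Cramér's theorem shows that the analogue of (6) fails for both when $a/n^{1/6}\to\infty$.

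The theorem also applies to an unbounded parameter set, provided that, with probability $1-O(e^{-cn})$, $L_n<L_n(\theta_0)$ outside a bounded set $\Theta$ satisfying the conditions. An exceptional event of this size is negligible in (5).

### 3.2. Posterior Bayesian measure

Let $r=1$, and let the prior density $\pi(\theta)$ be bounded, continuous and positive on $\Theta$. Denote by $\Pi_n$ the posterior probability of the set $\{\psi\le\psi_0\}$.

**Theorem 3.2.** *Let the conditions of Theorem 3.1 hold with $r=1$, and put $\alpha=1-\Phi(a)$. Then, uniformly in $\theta_0\in\mathcal K$ and $0\le a\le a_n$,*
$$P_{\theta_0}(\Pi_n\le\alpha)=\alpha(1+o(1)) \tag{8}$$
*and*
$$P_{\theta_0}\big(\{\Pi_n\le\alpha\}\,\triangle\,\{R_n>a\}\big)=o(\alpha). \tag{9}$$
*The same holds for $1-\Pi_n$ and $-R_n$.*

So for $m>d+1$, one-sided and equal-tailed credible intervals have relatively exact noncoverage probabilities in the whole zone. By (9), they miss the parameter on asymptotically the same samples as the likelihood ratio intervals.

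### 3.3. Optimality of the conditions

**Theorem 3.3.** *Let $1\le r\le d$, $m>2$ and $0<\gamma<1$. Suppose that $\gamma(2d+1-r-m)>m-2$ or that $m<d$. Then there is a family satisfying A1–A4, with $\log f$ twice continuously differentiable in $\theta$, and a point $\theta_0$ such that*
$$\limsup_{n\to\infty}\frac{P_{\theta_0}(W_n>n^\gamma)}{P(\chi^2_r>n^\gamma)}=\infty. \tag{10}$$

Hence (4) describes the zone exactly, apart from the case of equality. For every $m$ with $2<m<m_*$, the statement for the whole zone is false. We do not treat the boundary cases, and we do not claim that $m_*$ is critical for Theorem 3.2.

The zone $a=o(n^{1/2})$ cannot be enlarged under any moment conditions. For Bernoulli trials with $\theta_0=1/2$ and $a^2\asymp n$, the atoms of $W_n$ are comparable to its whole tail. This excludes uniform relative approximation by a continuous distribution.

## 4. Proof of Theorem 3.1

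It suffices to consider arbitrary sequences $\theta_0=\theta_{0n}\in\mathcal K$ and $a=a(n)\in[0,a_n]$. Passing to a subsequence, we assume that $\theta_0\to\theta_*$ and that $a$ has a limit in $[0,\infty]$. A block triangular linear map, which preserves the sets $\{\psi=\mathrm{const}\}$ and their order when $r=1$, makes $I(\theta_*)$ the identity matrix. We then place the origin at $\theta_0$.

Since $2d+1-r=d+k+1$, by (4) we can fix $q\in(d,m)$ such that
$$n^{1-m/2}\big(1+(1+a)^{q+k+1-m}\big)\log n\to0. \tag{11}$$

We work in the coordinates $g=(g_\psi,g_\lambda)\in\Theta_n=\sqrt n\,\Theta$. The symbols $P_h$ and $\mathbb E_h$ refer to the parameter value $h/\sqrt n$. Put
$$\ell(g)=L_n(g/\sqrt n)-L_n(0),\qquad \Delta(g)=n^{-1/2}\sum_i\varphi(X_i,g/\sqrt n),$$
$$\mu_h(g)=\mathbb E_h\ell(g),\qquad \ell^\circ=\ell-\mu_h .$$
Split the sample into two halves of sizes $\tau_1n$ and $\tau_2n$, with $\tau_j\ge1/3$. The corresponding parts of the sums are denoted by $\ell_j,\ell_j^\circ,\Delta_j$.

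We use four standard facts.

**(F1)** Let $T=n^{-1/2}\sum Y_i$ contain at most $n$ independent centered terms with $\mathbb E|Y_i|^m\le C$. Then $\mathbb E|T|^m\le C$, and $P(|T|>t)\le C(n^{1-m/2}t^{-m}+e^{-ct^2})$ for $t>0$. These are the Rosenthal and Fuk–Nagaev inequalities [16, 17].

**(F2)** For any random variable $T$, $\sup_yP(y\le T\le y+1)\le C\int_{-1}^1|\mathbb Ee^{itT}|\,dt$. This is Esseen's inequality [17].

**(F3)** Let a continuous random field satisfy $\mathbb E|\zeta(g)-\zeta(g')|^m\le C|g-g'|^m$, $m>d$, on a ball with center $g_0$ and radius $t$. Then $\mathbb E\sup|\zeta(g)-\zeta(g_0)|^m\le Ct^m$. For fixed $t$, such fields $\zeta(g_0+\cdot)-\zeta(g_0)$ are tight in the uniform norm. This is Kolmogorov's criterion [12, Appendix I].

**(F4)** A continuous function $F$ with a generalized gradient satisfies $\sup_{\Theta_n}|F|^q\le C\int_{\Theta_n}(|F|^q+|\nabla F|^q)$. This is the Sobolev embedding for $q>d$ [1, Theorem 4.12]. The constant does not depend on $n$, because all the sets $\Theta_n$ satisfy the cone condition with the same cone.

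### 4.1. Estimates of the likelihood ratio

**Lemma 4.1.** *As $\theta,\theta',t,t'$ tend to $\theta_*$,*
$$\mathbb E_\theta\big(\xi(t,t')-(t-t')^T\varphi_\theta\big)^2=o(|t-t'|^2), \tag{12}$$
$$\mathbb E_\theta\xi(t,t')-\mathbb E_{\theta'}\xi(t,t')=(\theta-\theta')^T(t-t')+o(|\theta-\theta'||t-t'|), \tag{13}$$
$$K(t',t)=(\tfrac12+o(1))|t-t'|^2. \tag{14}$$

*Proof.* Write $\xi=\xi(t,t')$. We may assume that $(t-t')/|t-t'|\to e$. By A1, in $L_2(\nu)$,
$$\frac{f_t^{1/2}-f_{t'}^{1/2}}{|t-t'|}\to\tfrac12e^T\varphi_{\theta_*}f_{\theta_*}^{1/2},\qquad f_{t'}^{1/2},\,f_\theta^{1/2}\to f_{\theta_*}^{1/2},\qquad \varphi_\theta f_\theta^{1/2}\to\varphi_{\theta_*}f_{\theta_*}^{1/2}.$$
Hence $\xi/|t-t'|-e^T\varphi_\theta\to0$ in $P_{\theta_*}$-probability. The same holds in $P_\theta$-probability, since the laws of $X_1$ converge in total variation. By (1) and (2), the squares are uniformly integrable. This proves (12).

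The left side of (13) equals $\int\xi\,(f_\theta^{1/2}+f_{\theta'}^{1/2})(f_\theta^{1/2}-f_{\theta'}^{1/2})\,d\nu$. Apply (12) to $\xi f_\theta^{1/2}$ and $\xi f_{\theta'}^{1/2}$, and apply A1 to the last factor. This gives (13).

Finally, $K(t',t)=\mathbb E_{t'}(e^\xi-1-\xi)$, and the integrand is nonnegative. For fixed $\delta>0$, we have $\mathbb E_{t'}\xi^21(|\xi|>\delta)=O(|t-t'|^m)$. So (12) gives $K(t',t)\ge(\frac12-o(1))|t-t'|^2$. The same bound holds for $K(t,t')$, while $K(t',t)+K(t,t')=(1+o(1))|t-t'|^2$ by (13). This proves (14). ∎

Let $b(h)\in\mathbb R^k$ be the gradient of $g_\lambda\mapsto\mu_h(0,g_\lambda)$ at zero. Since $\mu_0\le0=\mu_0(0)$, we have $b(0)=0$. Relations (13) and (14) give
$$\mu_h(g)-\mu_h(g')=(g-g')^T\big(h-\tfrac12(g+g')\big)+o\big(|g-g'|(|h-g'|+|g-g'|)\big), \tag{15}$$
$$\begin{aligned}\mu_h(h)-\mu_{h'}(h')&=\tfrac12(|h|^2-|h'|^2)+o\big(|h-h'|(|h|+|h'|)\big),\\ b(h)-b(h')&=h_\lambda-h'_\lambda+o(|h-h'|).\end{aligned} \tag{16}$$
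By (14), the Hessian in A4 is the identity at $(\theta_*,\theta_*)$. Therefore
$$\mu_h(0,g_\lambda)=g_\lambda^Tb(h)-(\tfrac12+o(1))|g_\lambda|^2. \tag{17}$$
In (15)–(17), the factors $o(1)$ are uniformly as small as we please if $n$ is large and all the points lie in the ball of radius $\delta\sqrt n$, with $\delta$ small.

**Lemma 4.2.** *Let $h=o(\sqrt n)$ and $j=1,2$. There are constants $\beta,c_1,C>0$, independent of $h$, such that, for large $n$,*
$$\mathbb E_he^{\beta\Xi_j}\le C,\qquad\text{where}\quad \Xi_j=\sup_{g\in\Theta_n}\big(\ell_j(g)-\ell_j(h)+c_1|g-h|^2\big). \tag{18}$$
*Moreover, for $g_0=h$ and for $g_0=0$,*
$$\ell_j^\circ(g_0+g)-\ell_j^\circ(g_0)-g^T\Delta_j(h)\to0 \tag{19}$$
*in $P_h$-probability, uniformly on bounded sets of $g$.*

*Proof.* Put $Z=\exp\{\ell_j(g)-\ell_j(h)\}$. By A1 and the boundedness of $\Theta$, we have $\int f_t^{1/2}f_\theta^{1/2}d\nu\le1-c|t-\theta|^2$ for $\theta$ near $\theta_*$ and all $t\in\Theta$. Thus $\mathbb E_gZ^{-1/2}\le e^{-c|g-h|^2}$. Also $\mathbb E_g|\Delta_j(g)|^m\le C$, by (1) and (F1).

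Take $\beta=(m+q)/(2m)$. Hölder's inequality gives
$$\mathbb E_h\big[Z^\beta(1+|\Delta_j(g)|^q)\big]=\mathbb E_g\big[Z^{\beta-1}(1+|\Delta_j(g)|^q)\big]\le C(\mathbb E_gZ^{-1/2})^{1-q/m}\le Ce^{-c|g-h|^2}.$$
Apply (F4) to $F=(Ze^{c_1|g-h|^2})^{\beta/q}$ and take expectations. For small $c_1$, this gives (18).

For fixed $g$, the variance of the left side of (19) tends to zero by (12). Uniformity follows from (2), (F1) and (F3). ∎

Suppose that $a$ has a finite limit. Lemma 4.2 with $h=0$ and (15) show that $\ell(g)=g^T\Delta(0)-|g|^2/2+o_P(1)$ locally uniformly, and that $\ell(g)\le O_P(1)-c|g|^2$ on $\Theta_n$. Hence $W_n=|\Delta_\psi(0)|^2+o_P(1)$. For $r=1$ we also get $R_n=\Delta_\psi(0)+o_P(1)$ and $\Pi_n=1-\Phi(\Delta_\psi(0))+o_P(1)$. Lyapunov's theorem now proves Theorems 3.1 and 3.2 in this case.

From now on, $a\to\infty$ and $a=o(\sqrt n)$.

### 4.2. Local asymptotic normality given the value of the likelihood ratio

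Fix $L\ge2$. For $|h|\le La$, put
$$z(h)=\frac{\mu_h(h)-a^2/2}{a},\qquad \rho=|z(h)|+|b(h)|,\qquad s=\ell(h)-\frac{a^2}2=\ell^\circ(h)+az(h).$$
For a unit vector $e\in\mathbb R^r$ and $w=(w_0,w_\lambda)\in\mathbb R^{1+k}$ with $|w|\le a/10$, consider the point $h=((a+w_0)e,w_\lambda)$. Let $\mathcal T$ be the set of all such points. We write $de$ for surface measure on the unit sphere, which is counting measure if $r=1$.

**Lemma 4.3.** *For large $n$, the following statements hold.*

1. *If $|h|\le La$ and $h\notin\mathcal T$, then $\rho\ge ca$.*
2. *For each $e$, the map $w\mapsto(z(h),b(h))$ is injective, it and its inverse are 2-Lipschitz, and its image contains the ball of radius $a/20$ about zero.*
3. *For fixed $t$, uniformly on $\mathcal T\cap\{\rho\le t\}$, we have $h/a=(e,0)+o(1)$ and $dh=(1+o(1))\,a^{r-1}\,de\,dz\,db$.*

*Proof.* By (16),
$$(z(h),b(h))=\Big(\frac{|h|^2-a^2}{2a},\ h_\lambda\Big)+\varepsilon_n(h),$$
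where $\varepsilon_n=o(a)$ and the Lipschitz constant of $\varepsilon_n$ is $o(1)$. This proves the first statement.

On $\mathcal T$, the main term equals $w+(|w|^2/(2a),0)$. So the map differs from the identity by a map of size at most $a/200+o(a)$ with Lipschitz constant at most $1/10+o(1)$. The contraction principle gives the second statement.

If $\rho\le t$, then $w=o(a)$, and the Jacobian there is $1+o(1)$. This gives the third statement. ∎

Let $\theta=h/\sqrt n$. By (2) and Lemma 4.1, under $P_h$ the variable $\xi(\theta,0)$ has variance $(1+o(1))|\theta|^2$ and $m$-th absolute moment $O(|\theta|^m)$. Since $\theta\to0$, Taylor's formula gives $|\mathbb E_he^{it\ell_j(h)}|\le e^{-ct^2|h|^2}$ for $|t|\le1$. By (F2),
$$\sup_yP_h(y\le\ell_j(h)\le y+1)\le\frac C{1+|h|},\qquad |h|\le La. \tag{20}$$

For the rest of this subsection, fix $(e,z,b)$ and let $h\in\mathcal T$ be the point with these coordinates. Write $\Delta=\Delta(h)$ and identify $e$ with $(e,0)\in\mathbb R^d$. For a constant $c_0>0$, define the measure
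$$d\widetilde P=a\,e^{-c_0|s|}\,dP_h .$$
By (20), its total mass is bounded. Conditioning on one half of the sample and applying (20) to the other gives
$$\widetilde P(E)\le C\,P_h(E)\quad\text{for every event $E$ determined by one half of the sample.} \tag{21}$$

Let $\sigma_z$ be Lebesgue measure on the hyperplane $\{y\in\mathbb R^d:e^Ty=-z\}$, which is a unit mass if $d=1$. Put
$$\Lambda(dy,ds)=(2\pi)^{-d/2}e^{-|y|^2/2}\,\sigma_z(dy)\,ds .$$

**Lemma 4.4.** *The image of $\widetilde P$ under $(\Delta,s)$ converges weakly to $e^{-c_0|s|}\Lambda$.*

*Proof.* We follow the usual proof of the local limit theorem [6, Chapter 10]. Let $F(s)=(2\pi)^{-1}\int\widehat F(t)e^{its}dt$ be integrable, with $\widehat F$ continuous and compactly supported. For $u\in\mathbb R^d$,
$$a\,\mathbb E_h\big[e^{iu^T\Delta}F(s)\big]=\frac1{2\pi}\int\widehat F(t/a)\,e^{itz}\,\mathbb E_h\exp\{iu^T\Delta+it\ell^\circ(h)/a\}\,dt .$$
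By (12), $\ell^\circ(h)/a-e^T\Delta\to0$ in $L_2(P_h)$. So the characteristic function in the integrand tends to $e^{-|u+te|^2/2}$.

For $|t|\ge t_0(u)$, the variable $u^T\Delta+t\ell^\circ(h)/a$ has the form $n^{-1/2}\sum Y_i$, with $\operatorname{Var}Y_i\ge t^2/2$ and $\mathbb E|Y_i|^m\le C|t|^m$. On the range of integration, $|t|\le Ca=o(\sqrt n)$. Hence the characteristic function is at most $e^{-t^2/8}$ in modulus for these $t$. By dominated convergence, the integral tends to $\int e^{iu^Ty}F(s)\,\Lambda(dy,ds)$.

Take $F(s)=e^{ivs}s^{-2}(\sin^2s+\sin^2\pi s)$, $v\in\mathbb R$. The factor after $e^{ivs}$ is strictly positive, so Lévy's continuity theorem shows that the image of $aP_h$ converges vaguely to $\Lambda$. Under $\widetilde P$, the variable $s$ is tight by (20), and $\Delta=\Delta_1+\Delta_2$ is tight by (21). ∎

**Lemma 4.5.** *With $o(1)$ and $O(1)$ understood in $\widetilde P$-measure, we have*
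$$\ell(h+g)-\ell(h)=g^T\Delta-\tfrac12|g|^2+o(1),\qquad \ell(h+g)-\ell(h)\le O(1)-c|g|^2, \tag{22}$$
*and, for $v\ge0$,*
$$\begin{aligned}\ell(-ve/a,g_\lambda)&=-v+g_\lambda^T(\Delta_\lambda+b)-\tfrac12|g_\lambda|^2+o(1),\\ \ell(-ve/a,g_\lambda)&\le O(1)-c(v+|g_\lambda|).\end{aligned} \tag{23}$$
*The equalities are uniform on bounded sets of $g$ and $v$. The inequalities are uniform over all arguments in $\Theta_n$.*

*Proof.* It is enough to prove these relations under $P_h$ for each $\ell_j$, with $\Delta_j$ in place of $\Delta$ and with the nonrandom terms multiplied by $\tau_j$. By (21) they then hold under $\widetilde P$, and we add them.

Relations (22) follow from Lemma 4.2 and (15). The equality in (23) follows from (19), (15) and (17), since $h/a\to e$.

It remains to prove the inequality in (23). Let $g=(-ve/a,g_\lambda)$. If $|g|\le\delta\sqrt n$, then (15) and (17) give
$$\mu_h(g)\le|b||g_\lambda|-\tfrac12|g|^2-v|h_\psi|/a+\varepsilon(v+|g|^2)\le C-\tfrac14|g|^2-\tfrac12v,$$
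where $\varepsilon$ is small when $\delta$ is small. Applying (F3) to the balls of radii $2^i$ shows that $\sup_{|g|\le\delta\sqrt n}(\ell_j^\circ(g)-|g|^2/20)=O_P(1)$. This proves the inequality for $|g|\le\delta\sqrt n$.

If $|g|>\delta\sqrt n$, then $\ell_j(g)\le\ell_j(h)+\Xi_j-cn=O_P(a^2)-cn$. On the other hand, $v+|g_\lambda|\le Ca\sqrt n=o(n)$. So the inequality holds there as well. ∎

### 4.3. Change of measure

Let $A$ be an event, and let $p$ be a probability density on $\Theta_n$ that may depend on the sample. By Fubini's theorem,
$$P_0(A)=\int\mathbb E_0[1(A)p(h)]\,dh=e^{-a^2/2}\int\mathbb E_hJ(h)\,dh,\qquad J(h)=1(A)\,p(h)\,e^{-s}. \tag{24}$$

We call a family of random variables $B=B(h)$, $|h|\le La$, *admissible* if $B=B_1+B_2$, where $B_j\ge1$ depends only on the $j$-th half of the sample and
$$P_h(B_j>t)\le C\big(n^{1-m/2}t^{-m}+t^{-m-d-1}\big),\qquad t\ge1.$$
Finite sums of admissible variables are admissible. Every sum of the type in (F1) is bounded in modulus by an admissible variable.

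Since $B\le2\max_jB_j$, we can condition on the $j$-th half and use (20) for the other. This gives, for $t\ge0$,
$$\mathbb E_h\big[B^q1(B>t)e^{-c_0|s|}\big]\le\frac C{1+|h|}\Big(n^{1-m/2}(1+t)^{q-m}+(1+t)^{-d-1}\Big). \tag{25}$$

Put $\chi(y)=\frac12|y|^2-\frac12|y_\lambda+b|^2$.

**Lemma 4.6.** *Let $\mathcal E$ be a measurable subset of the unit sphere of $\mathbb R^r$, of measure $|\mathcal E|>0$, and let $\kappa$ be a continuous probability density on $\mathbb R^d$. Suppose that the following conditions hold for some $L\ge2$, $c_0>0$ and admissible $B$.*

*(i)* $\ \mathbb E_0\int_{|h|>La}p(h)\,dh\le Ce^{-a^2}$.

*(ii)* $\ J(h)\le CB^q\exp\{-c_0|s|-c_0(\rho-CB)_+\}$ *for* $|h|\le La$.

*(iii) For every fixed $(e,z,b)$, in $\widetilde P$-measure,*
$$p(h)-\kappa(\Delta)\to0,\qquad 1(A)-1(e\in\mathcal E)\,1(s+\chi(\Delta)>0)\to0 .$$

*Then*
$$P_0(A)=(1+o(1))\,|\mathcal E|\,(2\pi)^{-r/2}a^{r-2}e^{-a^2/2}. \tag{26}$$

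*Proof.* By (24) and (i), we have to find the limit of $a^{2-r}\int_{|h|\le La}\mathbb E_hJ(h)\,dh$. Since $e^{-c_0(\rho-CB)_+}\le1(B>c\rho)+e^{-c\rho}$, condition (ii) and (25) give
$$\mathbb E_hJ(h)\le\frac C{1+|h|}\Big(n^{1-m/2}(1+\rho)^{q-m}+(1+\rho)^{-d-1}\Big). \tag{27}$$

Outside $\mathcal T$ we have $\rho\ge ca$, and $\int_{|h|\le La}(1+|h|)^{-1}dh\le Ca^{d-1}\log a$. So this region contributes at most
$$Ca^{k+1}\big(n^{1-m/2}a^{q-m}+a^{-d-1}\big)\log a,$$
which tends to zero by (11).

On $\mathcal T$ we have $|h|\asymp a$, $\rho\le Ca$ and $dh\le Ca^{r-1}de\,dz\,db$. For $t\ge1$, the region $\mathcal T\cap\{\rho>t\}$ therefore contributes at most
$$C\int_t^{Ca}\big(n^{1-m/2}\rho^{q-m}+\rho^{-d-1}\big)\rho^k\,d\rho\le o(1)+C/t,$$
again by (11).

It remains to integrate over $\mathcal T\cap\{\rho\le t\}$. Fix $(e,z,b)$. We have $a\,\mathbb E_hJ=\int Je^{c_0|s|}\,d\widetilde P$. The integrand is at most $CB^q$, so it is uniformly integrable by (25). The set $\{s+\chi(y)=0\}$ is $\Lambda$-null. Thus (iii) and Lemma 4.4 give
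$$\begin{aligned}a\,\mathbb E_hJ&\to1(e\in\mathcal E)\int\kappa(y)e^{-s}1(s>-\chi(y))\,\Lambda(dy,ds)\\&=1(e\in\mathcal E)\,(2\pi)^{-d/2}\int\kappa(y)e^{-|y_\lambda+b|^2/2}\sigma_z(dy).\end{aligned}$$
The integral of the last expression over all $(e,z,b)$ equals $|\mathcal E|(2\pi)^{-r/2}$. By (27), the functions $a\,\mathbb E_hJ$ are bounded on $\mathcal T$. Apply dominated convergence and the third statement of Lemma 4.3, and then let $t\to\infty$. ∎

### 4.4. Proof of (5) and (6)

Put $\ell^*=\sup\ell$, which is almost surely finite by (18). Let
$$G(g)=\ell^*-\ell(g),\qquad H=\sup_{g_\psi=0}\ell(g),$$
so that $W_n=2(\ell^*-H)$. Let $V=\int_{\Theta_n}(1-G)_+\,dg$ and $v_0=\int_{\mathbb R^d}(1-|g|^2/2)_+\,dg$. We take $p(g)$ proportional to
$$(1-G(g))_+\big(1+|\Delta(g)|^q\,1(V<v_0/2)\big). \tag{28}$$

The integral of (28) is almost surely finite. Indeed, $\ell>-1$ wherever (28) is positive, and $\mathbb E_0\int e^{\ell}(1+|\Delta|^q)\,dg<\infty$ by (1).

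This integral is also bounded below by a positive constant. That is clear if $V\ge v_0/2$. Otherwise it follows from (F4) applied to $F=(\frac12-G)_+$, whose supremum is $\frac12$. Hence
$$p(h)\le C(1+|\Delta(h)|^q)\,1(G(h)<1). \tag{29}$$

We verify the conditions of Lemma 4.6 for $A=\{W_n>a^2\}$.

*Condition (i).* If $p(g)>0$ for some $|g|>La$, then $\ell(g)>-1$. So the variables $\Xi_j$ corresponding to $h=0$ satisfy $\Xi_1+\Xi_2\ge2c_1L^2a^2-1$. By (18), condition (i) holds for large $L$.

*Condition (ii).* Put $g_b=(0,b(h)/|b(h)|)$, with $g_b=0$ if $b(h)=0$ or $k=0$. By (1), (2) and (F1), there is an admissible variable
$$B\ge|\Delta(h)|+|\ell^\circ(h)|/a+|\ell^\circ(g_b)| .$$
Then $|s|\ge|z(h)|-B$. By (17), $H\ge\ell(g_b)\ge|b(h)|-1-B$, and clearly $H\ge0$.

If $J(h)>0$, then $\ell(h)>\ell^*-1>a^2/2+H-1$, that is, $s>H-1$. Therefore
$$e^{-s}\le Ce^{-|s|/2-H/2}\le C\exp\{-|s|/4-(\rho-2B)_+/4\}.$$
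Together with (29), this gives (ii).

*Condition (iii).* By (22), and by (23) with $v=0$, in $\widetilde P$-measure we have
$$\ell^*=\ell(h)+\tfrac12|\Delta|^2+o(1),\qquad V=v_0+o(1),\qquad H=\tfrac12|\Delta_\lambda+b|^2+o(1).$$
Thus $p(h)=\kappa(\Delta)+o(1)$ with $\kappa(y)=(1-|y|^2/2)_+/v_0$, and
$$\tfrac12(W_n-a^2)=s+\chi(\Delta)+o(1). \tag{30}$$
By Lemma 4.4, the limit measure of $s+\chi(\Delta)$ has no atom at zero. So (iii) holds with $\mathcal E$ equal to the whole sphere.

For this $\mathcal E$, the right side of (26) is equivalent to $P(\chi_r^2>a^2)$. This proves (5).

Now let $r=1$ and $A=\{\pm R_n>a\}$. This event is contained in $\{W_n>a^2\}$, so (i) and (ii) remain valid. By (22), the sign of $R_n$ equals $e$ outside a set of vanishing $\widetilde P$-measure. So (iii) holds with $\mathcal E=\{\pm1\}$, and (26) gives (6). ∎

## 5. Proof of Theorem 3.2

The case of bounded $a$ was settled in Section 4.1, so let $a\to\infty$. Put $\tilde\pi(g)=\pi(g/\sqrt n)/\pi(0)$. These functions are uniformly bounded, and they tend to one uniformly on $|g|\le Ca$. Let
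$$M=\int e^{\ell}\,\tilde\pi\,dg,\qquad N=a\int_{g_\psi\le0}e^{\ell}\,\tilde\pi\,dg .$$
Then $\Pi_n=N/(aM)$. We apply Lemma 4.6 to $A=\{\Pi_n\le\alpha\}$ and to the posterior density $p=e^\ell\tilde\pi/M$. Here $J(h)=1(A)\tilde\pi(h)e^{a^2/2}/M$. Since $\alpha\le e^{-a^2/2}/a$,
$$M\ge Ne^{a^2/2}\quad\text{on }A. \tag{31}$$

Choose $\varepsilon>0$ such that $q'=d/(1-\varepsilon)<q$.

**Lemma 5.1.** *There is an admissible $B\ge|\ell^\circ(h)|/a$ such that, for $|h|\le La$,*
$$cB^{-q'}\le Me^{-\ell(h)}\le CB^{C},\qquad N\ge cB^{-q'},\qquad N\ge ce^{|b(h)|-B}. \tag{32}$$

*Proof.* Since sums of admissible variables are admissible, we may treat the bounds separately. The upper bound follows from (18) if we take $B_j\ge\exp\{\beta\Xi_j/(m+d+1)\}$.

Let $D=[-1/a,0]\times[-1,1]^k$. For $i\ge0$, write the average of $\ell^\circ$ over $2^{-i}D$ as $2^{-i}T_i$. By (2), the $T_i$ are sums of the type in (F1), uniformly in $i$. Summing the tail bounds over $i$, for each half of the sample, shows that $\sup_i2^{-\varepsilon i}|T_i|$ is bounded by an admissible $B$.

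By (15) and (17), $\mu_h(g)=g_\lambda^Tb(h)+O(1)$ on $D$ and on $g_b+D$. The linear term averages to zero over $2^{-i}D$. So Jensen's inequality gives
$$N\ge c\,2^{-id}\exp\{-2^{-(1-\varepsilon)i}B\}.$$
Taking the least $i$ with $2^{(1-\varepsilon)i}\ge B$, we get $N\ge cB^{-q'}$. The same argument, applied to $\ell(g)-\ell(h)$ on the cubes $h+2^{-i}[-1,1]^d$, gives the lower bound for $M$.

Finally, the average of $\mu_h$ over $g_b+D$ is $|b(h)|+O(1)$, and the average of $\ell^\circ$ over this box is a sum of the type in (F1). Jensen's inequality gives the last bound. ∎

*Condition (i).* Apply (18) and the bounds for $M$ at $h=0$, where the constants do not depend on $L$. The posterior probability of $\{|g|>La\}$ is at most
$$\min\{1,\,CB^Ce^{-cL^2a^2}\}\le CBe^{-c'L^2a^2}.$$
Since $\mathbb E_0B\le C$, condition (i) holds for large $L$.

*Condition (ii).* By (31) and (32),
$$J(h)\le C/N\le CB^{q'}e^{-(|b(h)|-B)_+}. \tag{33}$$
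The lower bound for $M$ gives $J(h)\le CB^{q'}e^{-s}$. On $A$, (31) and the upper bound for $M$ give $e^{-s}\le CB^C/N\le CB^{C+q'}$. Considering the two signs of $s$ separately, we obtain
$$J(h)\le CB^{C}e^{-|s|}. \tag{34}$$
Take the geometric mean of (33) and (34), with a weight on (34) so small that the power of $B$ is at most $q$. Since $|s|\ge(|z(h)|-B)_+$, condition (ii) follows.

*Condition (iii).* By (22), in $\widetilde P$-measure,
$$M=(2\pi)^{d/2}\exp\{\ell(h)+\tfrac12|\Delta|^2+o(1)\}.$$
So $p(h)=\kappa(\Delta)+o(1)$, where $\kappa$ is the standard normal density.

If $e=-1$, the posterior is concentrated within distance $O(1)$ of $h$, and $\Pi_n\to1$. If $e=1$, substitute $g_\psi=-v/a$ in $N$ and use (23). This gives
$$N=(2\pi)^{k/2}\exp\{\tfrac12|\Delta_\lambda+b|^2+o(1)\}.$$
Since $\alpha\sim(2\pi)^{-1/2}a^{-1}e^{-a^2/2}$, it follows that
$$\log(\alpha/\Pi_n)=s+\chi(\Delta)+o(1). \tag{35}$$
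So (iii) holds with $\mathcal E=\{1\}$, and (26) gives (8).

Now apply Lemma 4.6 to the event $\{\Pi_n\le\alpha\}\cap\{R_n>a\}$ with the density (28). Conditions (i) and (ii) were verified in Section 4.4, and (iii) follows from (30) and (35). The intersection thus has probability $\alpha(1+o(1))$, as does each of the two events. This proves (9). The statements for the other tail follow by reversing the sign of $\psi$. ∎

## 6. Proof of Theorem 3.3

We attach rare marks to Gaussian observations. Each mark creates a narrow peak of the likelihood away from the hypothesis and keeps the maximum over the hypothesis bounded.

### 6.1. Construction of the family

Let $\Theta$ be the unit ball and $\theta_0=0$. For a large integer $n$, put $a=n^{\gamma/2}$. Put $w=a$ if $m\ge d$. If $m<d$, let $w\ge a$ be a sufficiently large fixed power of $n$. In both cases, the assumptions of the theorem give
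$$n^{1-m/2}\,w^{d-m}\,a^{d+1-r}/\log n\to\infty. \tag{36}$$
The set
$$\mathcal Y_n=\{y\in w^{-1}\mathbb Z^d:\ |y_\psi|\ge a/4,\ |y|\le a/2\}$$
has cardinality of order $(aw)^d$.

Take a smooth function $\omega$ on $[0,\infty)$ with bounded first and second derivatives, which vanishes on $[0,1]$ and satisfies $(t-2)_+\le\omega(t)\le t$. Take a smooth $\eta:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/8$ and zero for $|x|\ge1/5$. For $y\in\mathcal Y_n$, put
$$l_y=\tfrac12(a^2-|y|^2)+5,\qquad \eta_y(g)=\eta\big(w(g-y)/a^2\big),$$
$$V_y(g)=\eta_y(g)\,\omega(w|g-y|)+(1-\eta_y(g))\big(l_y+\omega(a|g|)\big).$$
These functions have the following properties:

- $V_y(y)=0$;
- $V_y(g)=l_y+\omega(a|g|)$ if $g_\psi=0$, and $V_y(g)=l_y$ if $|g|\le1/a$;
- $|\nabla V_y|\le Cw$ and $|\nabla^2V_y|\le Cw^2$;
- $V_y(g)\ge\min(w|g-y|,\,a^2/8)-2$.

The last property gives $\sum_ye^{-V_y(g)}\le C+C(aw)^de^{-a^2/8}\le C$. Define
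$$p_{n,y}(\theta)=\varepsilon_n\exp\{-V_y(\sqrt n\,\theta)\},\qquad \varepsilon_n=(\sqrt n\,w)^{-m}/\log n .$$
Then $\sum_yp_{n,y}(\theta)\le C\varepsilon_n$. Since $m>2$, we also have
$$\sum_yp_{n,y}(\theta)\,\sup_t\big(1+|\nabla\log p_{n,y}(t)|^m+|\nabla^2\log p_{n,y}(t)|\big)\le\frac C{\log n}. \tag{37}$$

Choose $n_1<n_2<\cdots$ increasing so fast that two requirements are met. First, $\sum_i1/\log n_i$ is sufficiently small. Second, for $j<i$, all the functions $p_{n_j,y}$ are constant on the ball $|\theta|\le n_i^{(\gamma-1)/2}$. This is possible because $\gamma<1$.

An observation is a pair $(Y,\Upsilon)$ with independent components. The vector $Y$ is normal with mean $\theta$ and identity covariance matrix. The mark $\Upsilon$ equals $(i,y)$ with probability $p_{n_i,y}(\theta)$, and we then say that it has level $i$. It equals $0$ with the remaining probability $p_0(\theta)\ge1/2$.

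By (37), the series defining $p_0$, the derivative of $f_\theta^{1/2}$ in $L_2$, and the first two derivatives of $p_0(t)$ and $K(\theta,t)$ in $t$ all converge uniformly. The same bound gives (1) and (2). Identifiability and the nonsingularity of $I(\theta)$ are provided by $Y$. So A1–A4 hold.

### 6.2. Proof of (10)

Let $n=n_i$. The marks of levels at least $i$ have total probability $O(n^{-m/2})=o(1/n)$, uniformly in $\theta$. The total probability of the lower levels is constant for $|\theta|\le a/\sqrt n$, and its Hessian is uniformly small by (37). Hence, for large $i$,
$$n\left|\log\frac{p_0(g/\sqrt n)}{p_0(0)}\right|\le1+\tfrac12|g|^2\,1(|g|>a). \tag{38}$$

Let $\zeta=n^{-1/2}\sum_jY_j$. For $y\in\mathcal Y_n$, let $E_y$ be the event that

- exactly one observation has a mark of level at least $i$, and this mark is $(i,y)$;
- $\zeta^Ty\ge|y|^2$ and $|\zeta|\le a$.

These events are disjoint. Since $a/4\le|y|\le a/2$,
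$$P_0(E_y)\ge c\,n\varepsilon_ne^{-l_y}\,a^{-1}e^{-|y|^2/2}\ge c\,n\varepsilon_n\,a^{-1}e^{-a^2/2}.$$

Marks of lower levels contribute zero to $\ell(y)$. Their contribution to $\ell(g)$ is nonpositive when $g_\psi=0$. So on $E_y$, by (38),
$$\ell(y)\ge\tfrac12|y|^2+l_y-1=\tfrac12a^2+4,$$
while, for $g_\psi=0$,
$$\ell(g)\le a|g|-\tfrac12|g|^2-\omega(a|g|)+1+\tfrac12|g|^2\le3 .$$
Thus $W_n>a^2$ on $E_y$. Summing over $y$ gives
$$P_0(W_n>a^2)\ge c\,n^{1-m/2}w^{d-m}a^{d-1}e^{-a^2/2}/\log n .$$
Since $P(\chi_r^2>a^2)\le Ca^{r-2}e^{-a^2/2}$, relation (10) follows from (36). ∎

## References

1. R. A. Adams, J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.
2. A. Anastasiou, G. Reinert, Bounds for the asymptotic distribution of the likelihood ratio, *Ann. Appl. Probab.* 30 (2020), 608–643.
3. O. E. Barndorff-Nielsen, A. T. A. Wood, On large deviations and choice of ancillary for $p^*$ and $r^*$, *Bernoulli* 4 (1998), 35–63.
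4. P. J. Bickel, J. K. Ghosh, A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument, *Ann. Statist.* 18 (1990), 1070–1090.
5. A. A. Borovkov, A. A. Mogulskii, *Large Deviations and Testing Statistical Hypotheses*, Nauka, Novosibirsk, 1992.
6. L. Breiman, *Probability*, Addison-Wesley, 1968.
7. H. P. Chan, T. L. Lai, Asymptotic approximations for error probabilities of sequential or fixed sample size tests in exponential families, *Ann. Statist.* 28 (2000), 1638–1669.
8. H. Chardon, R. Pathak, N. Zhivotovskiy, Beyond modern asymptotics for log-likelihood ratios in logistic regression, arXiv:2608.02507.
9. M. S. Ermakov, The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities, *Electron. J. Stat.* 6 (2012), 2150–2184.
10. M. S. Ermakov, Parametric statistical inference in the zone of moderate deviation probabilities, arXiv:2604.24736.
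11. X. Fang, S.-H. Liu, Q.-M. Shao, Cramér-type moderate deviation for quadratic forms with a fast rate, arXiv:2111.00679.
12. I. A. Ibragimov, R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.
13. J. L. Jensen, *Saddlepoint Approximations*, Oxford University Press, 1995.
14. S. P. Lalley, Repeated likelihood ratio tests for curved exponential families, *Z. Wahrsch. Verw. Gebiete* 62 (1983), 293–321.
15. X. Li, J. Liu, Z. Ying, Chernoff index for Cox test of separate parametric families, *Ann. Statist.* 46 (2018), 1–29.
16. S. V. Nagaev, Large deviations of sums of independent random variables, *Ann. Probab.* 7 (1979), 745–789.
17. V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.
18. J. Robinson, E. Ronchetti, G. A. Young, Saddlepoint approximations and tests based on multivariate M-estimates, *Ann. Statist.* 31 (2003), 1154–1169.
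19. Q.-M. Shao, W.-X. Zhou, Cramér type moderate deviation theorems for self-normalized processes, arXiv:1405.1218.
20. D. Siegmund, B. Yakir, Tail probabilities for the null distribution of scanning statistics, *Bernoulli* 6 (2000), 191–213.
21. V. Spokoiny, Parametric estimation. Finite sample theory, *Ann. Statist.* 40 (2012), 2877–2909.
22. B. L. Welch, H. W. Peers, On formulae for confidence points based on integrals of weighted likelihoods, *J. Roy. Statist. Soc. Ser. B* 25 (1963), 318–329.
23. M. Woodroofe, Large deviations of likelihood ratio statistics with applications to sequential testing, *Ann. Statist.* 6 (1978), 72–84.
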